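\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\renewenvironment{abstract}{\section*{Abstract}\small}{}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}[definition]{Notation}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newcommand{\nm}{\mathrel{|\mkern-2mu{\sim}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}

\title{Pivotal Consequence over Infinitely Many Atoms\\
Has No Normal Characterization: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A consequence relation is pivotal when it disregards all valuations outside some fixed set.
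Answering a question of Makinson, Ben-Naim proved that, in classical propositional logic with
infinitely many atoms, these relations have no normal characterization: no universal condition
singles them out if it involves at most as many sets of premises as there are formulas.
We give a short, self-contained proof, which consists in counting countermodels.
The same argument determines how many sets of premises are needed.
For an infinite set $\cA$ of atoms, the number is exactly $2^{|\cA|}$, for both pivotal and
pivotal-discriminative relations, in classical logic as well as in $J_3$ and $\mathcal{FOUR}$
(with the connectives $\neg,\vee,\wedge$ and the two truth constants).
\end{abstract}

\section{Introduction}\label{intro}

An agent who regards only certain valuations as serious possibilities will accept an inference
as soon as none of them is a countermodel to it. The set of these valuations is called a
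\emph{pivot}, and the resulting relation a \emph{pivotal consequence relation}.
Makinson \cite{Mak03,Mak05} studied such relations as a bridge between classical and
non-monotonic reasoning, and left open the problem of finding a representation theorem for them.

Ben-Naim \cite{BN05} characterized several families of pivotal relations.
He also gave a negative answer to Makinson's problem: in classical logic with infinitely many
atoms, the family of all pivotal relations has no \emph{normal} characterization
\cite[Section~4.2]{BN05}. This theorem, which he regards as the more innovative part of his paper,
is our subject. Its proof adapts Schlechta's treatment of preferential relations
\cite[Proposition~5.2.15]{Sch04}. (Our account of \cite{Sch04} follows \cite{BN05}.)
Related impossibility results for belief revision appear in \cite{BN06,TY14},
but we know of no other proof of the theorem itself.

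The proof in \cite{BN05} constructs a relation which is not pivotal, although it agrees with some
pivotal relation on any short enough list of sets of premises. To obtain the conclusions of
$\Gamma$, one deletes a small set from the models of $\Gamma$, takes the least definable superset
of what remains, intersects these supersets over all small sets, and takes the theory of the
intersection. A lemma imported from Schlechta \cite[Lemma~5.2.14]{Sch04} then reduces this
intersection to a single optimal deletion. A further claim, that deleting a small set from the set
of all valuations creates no new tautology, and a distinction of two cases show that the relation
is not pivotal.

Our first contribution is a proof which needs none of these steps. We keep the strategy and the
notion of smallness of Schlechta and Ben-Naim, but start from a direct definition:
\begin{center}
\emph{an inference is accepted iff its set of countermodels is small.}
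\end{center}
Reading inference as smallness of the set of exceptions is a familiar idea in non-monotonic logic,
see e.g.\ \cite{GS09}. The relation so defined even turns out to be Ben-Naim's
(Remark~\ref{compare}). Our point is that, with this definition, each of the two required
properties takes a few lines. The only tools are Cantor's theorem and the equality
$\kappa\cdot\kappa=\kappa$ for infinite cardinals.

As a second contribution, we use the same argument to find the least size of a universal
characterization, and to cover the discriminative relations and the two many-valued frameworks of
\cite{BN05}. The impossibility result of \cite{BN05} does not address these cases.

Section~\ref{background} fixes the terminology. Section~\ref{main} contains the proof of
Ben-Naim's theorem, and Section~\ref{exact} the extension. Section~\ref{conclusion} concludes.

\section{Background}\label{background}

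The notions of this section are those of \cite{BN05}. We work in ZFC.

\subsection{Semantic structures}

\begin{notation}
Let $\cA$ be an infinite set of atoms, and $\cF$ the set of formulas built from $\cA$, $\true$,
and $\false$ by means of $\neg$, $\vee$, and $\wedge$. In the \emph{classical semantic structure}
$\langle\cF,\cV,\models\rangle$, the set $\cV$ consists of all two-valued valuations and
$\models$ is ordinary satisfaction. For $\Gamma\subseteq\cF$ and $V\subseteq\cV$, put
\begin{align*}
M_\Gamma&:=\{v\in\cV : v\models\alpha \text{ for all }\alpha\in\Gamma\},\\
T(V)&:=\{\alpha\in\cF : v\models\alpha\text{ for all }v\in V\},\\
\mathbf D&:=\{M_\Delta:\Delta\subseteq\cF\}.
\end{align*}
We write $M_\alpha$ for $M_{\{\alpha\}}$ and $T(v)$ for $T(\{v\})$.
For a relation $\nm$ on $\cP(\cF)\times\cF$, put
${\nm}(\Gamma):=\{\alpha\in\cF:\Gamma\nm\alpha\}$.
\end{notation}

The structure is the classical one until Section~\ref{exact}. Formulas are finite strings, so
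$|\cF|=|\cA|<2^{|\cA|}=|\cV|$. Also, $M_{T(v)}=\{v\}$, since $T(v)$ contains $p$ or $\neg p$ for
each atom $p$.

\subsection{Choice functions and pivotal consequence relations}

\begin{definition}
A \emph{choice function} is a map $\mu:\mathbf D\to\cP(\cV)$ with $\mu(V)\subseteq V$ for all
$V\in\mathbf D$. It is \emph{strongly coherent} iff $\mu(W)\cap V\subseteq\mu(V)$ for all
$V,W\in\mathbf D$. The relation \emph{defined by} $\mu$ is given by
\[
\Gamma\nm\alpha\quad\text{iff}\quad\mu(M_\Gamma)\subseteq M_\alpha .
\]
A relation is \emph{pivotal} iff some strongly coherent choice function defines it.
\end{definition}

\begin{remark}\label{pivot}
As observed in \cite{BN05}, $\nm$ is pivotal iff there is a \emph{pivot} for it, i.e.\ a set
$\cI\subseteq\cV$ such that, for all $\Gamma$ and $\alpha$,
\[
\Gamma\nm\alpha\quad\text{iff}\quad M_\Gamma\cap\cI\subseteq M_\alpha .
\]
Indeed, $V\mapsto V\cap\cI$ is a strongly coherent choice function. Conversely, let $\mu$ be one.
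As $\cV=M_\emptyset\in\mathbf D$, we have $\mu(\cV)\cap V\subseteq\mu(V)$ and
$\mu(V)=\mu(V)\cap\cV\subseteq\mu(\cV)$. Hence $\mu(V)=V\cap\mu(\cV)$, and $\mu(\cV)$ is a pivot.
\end{remark}

\section{Nonexistence of normal characterizations}\label{main}

\subsection{Definition}

\begin{definition}\label{normal}
Let $\cR$ be a set of relations on $\cP(\cF)\times\cF$ and $\lambda$ a cardinal.
A \emph{characterization of $\cR$ of size $\lambda$} is a set
$\Phi\subseteq\cP(\cF)^\lambda\times\cP(\cF)^\lambda$ such that a relation $\nm$ on
$\cP(\cF)\times\cF$ belongs to $\cR$ exactly when
\[
\bigl((\Gamma_i)_{i<\lambda},\,({\nm}(\Gamma_i))_{i<\lambda}\bigr)\in\Phi
\quad\text{for all }(\Gamma_i)_{i<\lambda}\in\cP(\cF)^\lambda .
\]
It is \emph{normal} iff $\lambda\le|\cF|$.
We call the displayed pair the \emph{trace} of $\nm$ on $(\Gamma_i)_{i<\lambda}$.
\end{definition}

This is normality in the sense of \cite[Section~4.1]{BN05}. In particular, $\Phi$ is an arbitrary
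set and $\lambda$ may be infinite.

\subsection{The impossibility result}

\begin{proposition}[Ben-Naim]\label{nonormal}
In the classical semantic structure over any infinite set of atoms, the family of all pivotal
consequence relations has no normal characterization.
\end{proposition}

\begin{proof}
Call a set \emph{small} iff its cardinality is at most $|\cF|$, and define
\[
\Gamma\nm\alpha\quad\text{iff}\quad M_\Gamma\setminus M_\alpha\text{ is small}.
\]
We will show:
\begin{description}
\item[$(0)$] $\nm$ is not pivotal;
\item[$(1)$] on each sequence $(\Gamma_i)_{i<\lambda}$ with $\lambda\le|\cF|$, some pivotal
relation has the same trace as $\nm$.
\end{description}
This suffices. If $\Phi$ were a normal characterization, of size $\lambda$, then by $(1)$ it would
contain the trace of $\nm$ on every sequence of length $\lambda$. So $\nm$ would be pivotal,
contrary to $(0)$.

\medskip\noindent\emph{Proof of $(0)$.}
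Suppose $\cI$ is a pivot for $\nm$. For every $v\in\cV$, the set $M_{T(v)}=\{v\}$ is small,
so $T(v)\nm\false$, so $v\notin\cI$. Thus $\cI$ is empty and $\emptyset\nm\false$.
This says that $\cV$ is small, whereas $|\cV|>|\cF|$.

\medskip\noindent\emph{Proof of $(1)$.}
Among the sets $M_{\Gamma_i}\setminus M_\alpha$ with $i<\lambda$ and $\alpha\in\cF$, take the
small ones, and let $X$ be their union. Then $X$ is small, because
$|X|\le\lambda\cdot|\cF|\cdot|\cF|\le|\cF|$. Hence, for all $i<\lambda$ and $\alpha\in\cF$,
\[
\Gamma_i\nm\alpha
\quad\text{iff}\quad M_{\Gamma_i}\setminus M_\alpha\subseteq X
\quad\text{iff}\quad M_{\Gamma_i}\cap(\cV\setminus X)\subseteq M_\alpha .
\]
(In the first equivalence, ``only if'' holds by the definition of $X$, and ``if'' by its
smallness.) The relation with pivot $\cV\setminus X$ is as required.
\end{proof}

\begin{remark}\label{compare}
We compare $\nm$ with the relation of \cite{BN05}; no proof in this paper depends on the
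comparison. There, the set of conclusions of $\Gamma$ is
\[
C(\Gamma):=T\Bigl(\,\bigcap_{V\subseteq\cV\text{ small}}M_{T(M_\Gamma\setminus V)}\Bigr).
\]
Schlechta's lemma, as applied in \cite{BN05}, provides a small set $V_\Gamma$ such that
$C(\Gamma)=T(M_\Gamma\setminus V_\Gamma)\supseteq T(M_\Gamma\setminus V)$ for every small $V$.
So $\alpha\in C(\Gamma)$ iff $M_\Gamma\setminus V\subseteq M_\alpha$ for some small $V$, that is,
iff $\Gamma\nm\alpha$. The lemma therefore serves to evaluate the intersection, and it is no longer
needed once the intersection is removed from the definition.
\end{remark}

\section{The least size of a characterization}\label{exact}

\subsection{Definitions}

We recall the many-valued structures used in \cite{BN05}.

\begin{definition}
A valuation of $\mathcal{FOUR}$ is a map $v:\cF\to\cP(\{0,1\})$ with $v(\true)=\{1\}$ and
$v(\false)=\{0\}$ such that, for all $\alpha,\beta\in\cF$:
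\begin{itemize}
\item $v(\neg\alpha)=\{1-x:x\in v(\alpha)\}$;
\item $v(\alpha\vee\beta)$ contains $1$ iff $v(\alpha)$ or $v(\beta)$ contains $1$, and contains
$0$ iff both contain $0$;
\item $v(\alpha\wedge\beta)$ contains $0$ iff $v(\alpha)$ or $v(\beta)$ contains $0$, and contains
$1$ iff both contain $1$.
\end{itemize}
We write $v\models\alpha$ iff $1\in v(\alpha)$. The valuations of $J_3$ are those which never take
the value $\emptyset$. The classical valuations are identified with those whose values are all
singletons, and $\cV_c$ denotes their set.
\end{definition}

From now on, $\cV$ is the set of valuations of any one of these three structures, so that
$\cV_c\subseteq\cV$. The notations $M_\Gamma$, $T$, and $\mathbf D$, the earlier definitions, and
Remark~\ref{pivot} carry over unchanged. However, $M_{T(v)}$ need no longer be a singleton.

\begin{definition}
A choice function $\mu$ is \emph{coherent} iff $\mu(W)\cap V\subseteq\mu(V)$ for all
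$V,W\in\mathbf D$ with $V\subseteq W$. A relation is \emph{coherent} iff some coherent choice
function defines it. The \emph{discriminative version} $\nm_d$ of a relation $\nm$ is given by
\[
{\nm_d}(\Gamma):=\{\alpha\in{\nm}(\Gamma):\neg\alpha\notin{\nm}(\Gamma)\}.
\]
The \emph{pivotal-discriminative} relations are the discriminative versions of the pivotal ones.
\end{definition}

\subsection{The exact bound}

As in \cite[Proposition~15]{BN06}, we treat at once all families lying between two given ones.
Every pivotal relation is coherent, so the statement applies in particular to the family of all
pivotal relations and to the family of all pivotal-discriminative relations.

\begin{proposition}\label{threshold}
Consider the classical, $J_3$, or $\mathcal{FOUR}$ structure over an infinite set $\cA$ of atoms.
Let $\cR$ satisfy one of the following:
\begin{description}
\item[$(a)$] $\cR$ contains all pivotal relations, and only coherent relations;
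\item[$(b)$] $\cR$ contains all pivotal-discriminative relations, and only discriminative versions
of coherent relations.
\end{description}
Then $\cR$ has a characterization of size $\lambda$ iff $\lambda\ge2^{|\cA|}$.
\end{proposition}

\begin{proof}
Direction ``$\leftarrow$''. Let $\Phi$ consist of the traces of the members of $\cR$ on all
sequences of length $\lambda$. As $\lambda\ge|\cP(\cF)|$, one such sequence lists every subset of
$\cF$. A relation whose trace on this sequence lies in $\Phi$ agrees everywhere with a member of
$\cR$. So $\Phi$ characterizes $\cR$.

Direction ``$\rightarrow$''. Suppose $\lambda<2^{|\cA|}$ and put $\kappa:=\max(\lambda,|\cA|)$.
This time, call a set \emph{small} iff its cardinality is at most $\kappa$. Then $\cV_c$ is not
small. Define
\[
\Gamma\nm\alpha\quad\text{iff}\quad(M_\Gamma\cap\cV_c)\setminus M_\alpha\text{ is small}.
\]
We will show:
\begin{description}
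\item[$(0)$] $\nm_d$ is not the discriminative version of any coherent relation (in particular,
$\nm$ is not coherent);
\item[$(1)$] on each sequence $(\Gamma_i)_{i<\lambda}$, some pivotal relation $\nm'$ has the same
trace as $\nm$ (and thus $\nm'_d$ has the same trace as $\nm_d$).
\end{description}
By $(1)$, a characterization of size $\lambda$ would force ${\nm}\in\cR$ in case $(a)$ and
${\nm_d}\in\cR$ in case $(b)$. Both contradict $(0)$.

\medskip\noindent\emph{Proof of $(0)$.}
Suppose $\nm_d$ is the discriminative version of the relation defined by a coherent choice
function $\mu$. We have $M_{\true}=\cV$ and $M_{\neg\true}=\emptyset$, so for every $\Gamma$,
\[
\mu(M_\Gamma)\ne\emptyset
\quad\text{iff}\quad\Gamma\nm_d\true
\quad\text{iff}\quad M_\Gamma\cap\cV_c\text{ is not small}.\tag{$*$}
\]
Taking $\Gamma=\emptyset$, we find some $v\in\mu(\cV)$. Let $p$ be an atom. Every classical
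valuation satisfies $p\vee\neg p$ and none satisfies its negation, so
$\emptyset\nm_d p\vee\neg p$. Hence $v\models p\vee\neg p$, and $T(v)$ contains $p$ or $\neg p$.
As this holds for every atom, $T(v)$ has at most one classical model, and $(*)$ gives
$\mu(M_{T(v)})=\emptyset$. Yet, by coherence,
$v\in\mu(\cV)\cap M_{T(v)}\subseteq\mu(M_{T(v)})$.

\medskip\noindent\emph{Proof of $(1)$.}
Let $X$ be the union of the small sets of the form $(M_{\Gamma_i}\cap\cV_c)\setminus M_\alpha$,
with $i<\lambda$ and $\alpha\in\cF$. Then $|X|\le\lambda\cdot|\cF|\cdot\kappa\le\kappa$. Hence
\[
\Gamma_i\nm\alpha
\quad\text{iff}\quad(M_{\Gamma_i}\cap\cV_c)\setminus M_\alpha\subseteq X
\quad\text{iff}\quad M_{\Gamma_i}\cap(\cV_c\setminus X)\subseteq M_\alpha ,
\]
and we take for $\nm'$ the relation with pivot $\cV_c\setminus X$.
\end{proof}

\section{Conclusion}\label{conclusion}

Ben-Naim's theorem comes down to a simple contrast. A pivot which validates every inference with
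few countermodels must exclude every valuation. An instance of a normal condition, however,
involves so few inferences that the countermodels of the accepted ones can all be excluded without
validating any of the rejected ones. For an infinite set $\cA$ of atoms, the same contrast rules
out every size below $2^{|\cA|}$, in each of the three structures considered. Thus a
characterization in the sense of Definition~\ref{normal} exists only when it is large enough to
inspect the whole relation at once.

\end{document}
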